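# Maximum weighted sum-rate of dense multi-user MIMO multiple access channels in cognitive radio networks under Rayleigh fading

Claude

*Autonomous unpublished manuscript*

## Abstract

A base station with $m$ antennas serves $K$ secondary users with $r$ antennas each over i.i.d. Rayleigh channels. The users have individual power limits, and their total received power is limited to $\rho m$. In this article, the maximum weighted sum-rate is determined to within $o(r)$ nats, in probability. The assumptions are that $r=o(m)$, that $K$ is of order $m^2/r^2$, that the primary interference has rank $O(r)$, and that the users with weights within $O(r/m)$ of the largest can supply the received power, with a margin, in shares of order $1/K$. The main features are: (i) the maximum is given by a deterministic concave problem in which each user sees only its own channel to the primary subspace and one auxiliary Gaussian matrix; (ii) with equal weights, no individual limits and no primary interference, the loss against full cooperation is $o(r)$ exactly when $Kr^2\ge(2-o(1))m^2$; and (iii) if all weights lie within $O(r/m)$ of the largest, then with high probability a parallel water-filling algorithm is within $O(r/n^2)$ nats of the maximum after $n$ iterations.

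**Keywords:** Channel capacity, Multi-user MIMO, Cognitive radio, Weighted sum-rate, Water-filling, Gaussian comparison

## 1 Introduction

Cognitive radio (CR) lets secondary users (SUs) transmit in a band licensed to primary users (PUs), provided that the interference stays small. When both groups reach the same base station, a natural limit is one on the total power received from the SUs [1,2]. A strong channel then brings no advantage by itself. Additional users help by offering additional spatial directions. This raises two questions: what rate can a dense population attain, and how many users are needed to do as well as one cooperative transmitter?

For non-CR systems, iterative water-filling computes the sum capacity of the multiple access channel (MAC) [3], but it does not extend directly to weighted multi-antenna users [4]. Asymptotic results are known when the number of users is proportional to the receive dimension [5], and when that dimension is fixed [6]. Yu and Rhee [7] showed that the squared ranks of sum-rate optimal covariances need not add up to more than $m^2$. This points to the intermediate scale $Kr^2\asymp m^2$.

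For CR systems, weighted sum-rate algorithms for single-antenna users appear in [1,8], and the unweighted multi-antenna problem with mixed constraints is treated in [9]. He, Zhao and Lu [1] observed that their iteration count hardly changes as users are added. They asked whether fast water-filling exists for the weighted multi-antenna problem. These works compute the maximum but do not evaluate it.

In this article, the maximum is evaluated for Rayleigh channels at the scale $Kr^2\asymp m^2$, under assumptions (A1)–(A2) below. It equals
$$m\log(1+\rho)+rV+o_P(r),$$
where $V$ is the value of a decoupled water-filling problem. In the simplest case the loss against cooperation depends on $Kr^2/m^2$ and becomes $o(r)$ at the value 2. For this threshold, one terminal with $r$ antennas counts as $r^2$ single-antenna terminals. When all weights are within $O(r/m)$ of the largest, the analysis also answers the question of [1] for this random model.

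The closest mathematical work concerns rank-one matrices. For $r=1$ and white noise, reaching the cooperative bound means that the channel vectors form a scalable frame [10]. Sample bounds up to constant factors follow from [11]. The related ellipsoid fitting threshold was found approximately in [12] and exactly in [13–15]. Compared with those studies, the main differences are: (i) they use independent scalar measurements, whereas each user here supplies $r^2$ dependent measurements under a semidefinite constraint, for any $r=o(m)$; and (ii) we obtain the optimal log-determinant value with weights, peak limits and coloured interference.

Several ideas are borrowed. A split into a flat part and low-rank spikes is used in [13]. The interpolation in Lemma 3 follows [16–18], and the Gaussian problem is evaluated as in [19,20]. The moment comparison in Lemma 1 is modelled on [21]. For $r=1$, our simplest formula contains Gardner's perceptron equation [22] and Wendel's constant 2 [23].

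Section 2 gives the model, and Section 3 the decoupled problem and the algorithm. Section 4 proves the main theorems. Section 5 derives thresholds and complexity. The lemmas are proved in the appendices.

Key notations are as follows. Logarithms are natural. The norms $\|\cdot\|_F,\|\cdot\|_{op},\|\cdot\|_{tr}$ are the Frobenius, operator and trace norms. $X_+$ and $X^\circ$ are the positive and traceless parts of a Hermitian $X$. For tuples $S=(S_1,\dots,S_K)$ of Hermitian $r\times r$ matrices,
$$\langle S,S'\rangle=\frac1{Kr}\sum_k\operatorname{Tr}S_kS_k',\qquad \|S\|_p^p=\frac1{Kr}\sum_k\operatorname{Tr}|S_k|^p,\qquad \|S\|_\infty=\max_k\|S_k\|_{op}.$$
The rank and eigenvalues of a tuple are those of its block-diagonal matrix. For random tuples, $\|S\|_{L^p}^p=\mathbb E\|S\|_p^p$. "With high probability" (whp) means with probability tending to one.

## 2 MIMO-MAC in a CR network and its weighted sum-rate

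The channels $H_k\in\mathbb C^{m\times r}$ have independent $\mathcal{CN}(0,1)$ entries. The noise and the PU signals have a deterministic covariance $C_0$, with eigenvalues $1+\gamma_1,\dots,1+\gamma_N,1,\dots,1$ and $\gamma_n\ge0$. By unitary invariance we take $C_0$ diagonal. Let $B_k$ consist of the first $N$ rows $b_{k1},\dots,b_{kN}$ of $H_k$, and let $\tilde H_k$ consist of the other $d=m-N$ rows.

The weights are $1=w_1\ge\dots\ge w_K\ge w_{K+1}=0$, and $\eta_k=w_k-w_{k+1}$. For input covariances $Q_k$, put
$$R_k=\sum_{j\le k}H_jQ_jH_j^\dagger,\qquad F_k=\log\det(I+C_0^{-1}R_k).$$
Up to an additive constant, the multi-antenna form of problem (3) of [1] is
$$F^*=\max\Big\{F=\sum_k\eta_kF_k:\ Q_k\succeq0,\ \operatorname{Tr}Q_k\le P_k,\ \operatorname{Tr}R_K\le P_t\Big\}.\tag1$$
We allow $P_k=\infty$, and normalize by
$$\rho=\frac{P_t}m,\quad\tau=\frac\rho{1+\rho},\quad\alpha=\frac{Kr^2}{m^2},\quad Q_k=\frac{\rho S_k}{Kr},\quad\pi_k=\frac{KP_k}\rho,\quad\omega_k=\frac mr(1-w_k).$$
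A tuple is *admissible* if $S_k\succeq0$ and $\operatorname{Tr}S_k\le r\pi_k$ for all $k$. Let $\mathcal D$ be the set of admissible tuples with $\operatorname{Tr}R_K=P_t$.

Fix $\rho>0$ and $A>1$, and let $m\to\infty$. All other parameters may depend on $m$, subject to:

- **(A1)** $r/m\to0$, $\ 1/A\le\alpha\le A$, and $N\le Ar$.
- **(A2)** $K^{-1}\sum_{k:\,\omega_k\le A}\min(\pi_k,A)\ge1+1/A$.

Thus $K\to\infty$. The $\gamma_n$ and the remaining weights are arbitrary. Define the reference tuple $S^0_k=\min(\pi_k,A)\mathbf 1\{\omega_k\le A\}I$. Positive constants $c,C$ depend only on $\rho$ and $A$ unless stated otherwise.

## 3 Decoupled water-filling and Algorithm DWF

### 3.1 The decoupled problem

For a tuple $S$, define the cumulative powers and the powers in the PU directions by
$$s_k(S)=\frac1{Kr}\sum_{j\le k}\operatorname{Tr}S_j,\qquad x_n(S)=\frac1{Kr}\sum_kb_{kn}S_kb_{kn}^\dagger.$$
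Define the concave functions
$$u_n(x)=\log\frac{1+\rho x/(1+\gamma_n)}{1+\rho}-\tau(x-1),$$
$$U(x,s)=\frac1r\sum_nu_n(x_n)+\sum_{k<K}(\omega_{k+1}-\omega_k)\log\frac{1+\rho s_k}{1+\rho}.$$
On $[0,\infty)$, each $u_n$ is nonpositive and $\rho$-Lipschitz.

Let $\sqrt r\,G_k$ be standard Gaussian vectors in the real space of Hermitian $r\times r$ matrices, independent of each other and of the channels. Then $\|G\|_{L^2}=1$ and $\|G\|_{L^4}^4\le3$.

A *policy* is a square-integrable admissible tuple in which $S_k$ depends only on $(G_k,B_k)$, and $\mathbb Es_K=1$. Put
$$\nu(S)=\Big(\frac{\|S\|_{L^2}}{\sqrt\alpha}-\mathbb E\langle G,S\rangle\Big)_+,$$
$$\operatorname{val}(S)=U(\mathbb Ex,\mathbb Es)-\frac{\tau^2}2\nu(S)^2,\qquad V=\sup_{\text{policies}}\operatorname{val}(S).\tag2$$

**Proposition 3.1.** *Under (A1)–(A2), $-C\le V\le0$. The supremum is attained, and every maximizer has $\|S\|_{L^2}\le C$. A maximizer with $\nu>0$ has the water-filling form*
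$$S_k=\Big(\beta\Big[\tau^2\nu G_k+\frac1r\sum_nu_n'(\mathbb Ex_n)\,b_{kn}^\dagger b_{kn}+\ell_kI\Big]-\mu_kI\Big)_+.$$
*Here $\beta=\sqrt\alpha\|S\|_{L^2}/(\tau^2\nu)$, the levels satisfy $\ell_k-\ell_{k+1}=\rho(\omega_{k+1}-\omega_k)/(1+\rho\mathbb Es_k)$, and $\mu_k\ge0$ is the least number that meets the peak limit.*

*Proof.* Every term of val is nonpositive, and the policy $S^0/s_K(S^0)$ has value at least $-C$. For $t>0$,
$$\mathbb E\langle G,S\rangle\le t+\|(G-tI)_+\|_{L^2}\|S\|_{L^2}\le t+\sqrt3\,\|S\|_{L^2}/t.$$
Taking $t=2\sqrt{3\alpha}$ shows that bounded $\nu$ forces bounded $\|S\|_{L^2}$. Since val is concave and continuous, weak compactness gives a maximizer.

By (A2), the constraint $\mathbb Es_K=1$ has a multiplier. When $\nu>0$, the first-order condition says that $S_k$ is the Frobenius projection of $\beta[\cdots]$ onto $\{X\succeq0:\operatorname{Tr}X\le r\pi_k\}$. This is the stated formula. □

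### 3.2 Algorithm DWF and its implementation

The following algorithm, dense water-filling (DWF), acts on the actual problem (1). It applies the accelerated scheme of [24,25] on $\mathcal D$, with a sufficiently large constant $L_0=L_0(\rho,A)$.

**Algorithm DWF.** Let $S^{(0)}=X^{(0)}$ be the multiple of $S^0$ that lies in $\mathcal D$; it exists whp. For $n=0,1,\dots$, put $\theta=2/(n+2)$.

1. At the point $(1-\theta)S^{(n)}+\theta X^{(n)}$, compute $\nabla_k=\rho H_k^\dagger\sum_{i\ge k}\eta_i(C_0+R_i)^{-1}H_k$.
2. Project $X^{(n)}+\nabla/(\theta L_0r)$ onto $\mathcal D$. This is the parallel water-filling
$$X_k^{(n+1)}=\Big(X_k^{(n)}+\frac{\nabla_k}{\theta L_0r}-\lambda H_k^\dagger H_k-\mu_kI\Big)_+,$$
where $\mu_k\ge0$ is the least number that meets the peak limit, and the common $\lambda\in\mathbb R$ makes the received power equal $P_t$.
3. Let $S^{(n+1)}$ be whichever of $S^{(n)}$ and $(1-\theta)S^{(n)}+\theta X^{(n+1)}$ has the larger $F$.

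All iterates are feasible, and the objective never decreases.

## 4 Convergence of the maximum weighted sum-rate and of Algorithm DWF

### 4.1 Preliminary lemmas

Let $\mathcal H$ be the space of traceless Hermitian $d\times d$ matrices. Define
$$Z(S)=\frac1{Kr}\sum_k(\tilde H_kS_k\tilde H_k^\dagger)^\circ,\qquad T(S)=\sum_k\big(\tilde H_kS_k\tilde H_k^\dagger-(\operatorname{Tr}S_k)I\big).$$
We let $T$ act on all complex tuples, with unnormalized Frobenius norms.

**Lemma 1.** *$(\mathbb E\|T\|^{2m})^{1/2m}\le Cm$. The same holds with $H_k$ in place of $\tilde H_k$.*

*Proof.* See Appendix 1. □

By Lemma 1, the standard Gaussian singular value bounds and the law of large numbers, the following hold whp. We use them throughout.

- **(E1)** $\|Z(S)\|_F\le C\sqrt r\|S\|_2$ for all $S$, and likewise with $H_k$.
- **(E2)** All singular values of all $H_k$ and $\tilde H_k$ are $(1+o(1))\sqrt m$. Hence $\max_k\|B_k\|_{op}^2=o(m)$.
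- **(E3)** $K^{-1}\sum_k(\|B_k\|_{op}^2/r)^4\le C$.

Let $V^M$ be the value of (2) when each $\omega_k$ is replaced by $\min(\omega_k,M)$.

**Lemma 2.** *For large $M$ there is a policy with value at least $V^M-CM^{-1/2}$ such that*
$$\|S\|_\infty\le M,\qquad\operatorname{Tr}S_k\le\Big(1-\frac1{2M}\Big)r\pi_k,\qquad S_k=0\ \text{ if }\omega_k>M.\tag3$$
*Its value is the same for both sets of weights. Consequently $V\le V^M\le V+CM^{-1/2}$.*

*Proof.* See Appendix 2. □

Put $f(S)=-U(x(S),s(S))$. This convex function is random only through $B=(B_k)$. If $\omega_K\le M$, then (E3) and Hölder's inequality give, for positive semidefinite tuples,
$$|f(S)-f(S')|\le C_M\|S-S'\|_{4/3}.\tag4$$
For a constant $L$ and a sequence $\delta\to0$ with $\delta\ge3L\sqrt{r/m}$, define
$$h(Z)=\frac1r\max\Big\{\operatorname{Tr}YZ-\frac{\|Y\|_F^2}{2\tau^2}:\ Y\in\mathcal H,\ \|Y\|_F\le L\sqrt r,\ \|Y\|_{op}\le\delta\Big\}.$$

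**Lemma 3.** *Suppose $\omega_K\le M$. Let $\mathcal S$ be a nonempty deterministic compact convex set of admissible tuples on which $\|S\|_\infty=O(1)$ and $|s_K-1|\le\varepsilon$, with $\varepsilon$ small. Let $L\ge C\sup_{\mathcal S}\|S\|_2$, and put*
$$\Phi(\mathcal S)=\mathbb E\Big[\min_{S\in\mathcal S}\{h(Z(S))+f(S)\}\Bigm|B\Big].$$

*(a) $\Phi(\mathcal S)\ge-V-C_M\varepsilon-o_P(1)$.*

*(b) $\Phi(\mathcal S)\le-\operatorname{val}(S)+o_P(1)$ for every uniformly bounded policy $S$ that lies in $\mathcal S$ whp.*

*Proof.* See Appendix 3. □

**Lemma 4.** *Let $g=\min_S\max_Y\{r^{-1}\operatorname{Tr}YZ(S)+a(S,Y)\}$, where $a$ and the index sets are deterministic, $Y\in\mathcal H$, $\|Y\|_F\le L\sqrt r$ and $\|S\|_2\le L$. Suppose that either every $\|Y\|_{op}\le3L\sqrt{r/m}$, or every $\|S\|_\infty\le L$. There is an event $\mathcal C$, holding whp and not depending on $g$, such that for fixed $\varepsilon>0$ and large $m$,*
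$$\mathbb P(\mathcal C,\ |g-\mathbb Eg|>\varepsilon)\le2e^{-c\varepsilon^2m^2/L^4}.\tag5$$
*Moreover, for $0<\vartheta<1$, any set of tuples with $\|E\|_2\le L$ and rank at most $\vartheta Kr$ has an $\varepsilon$-net of log-cardinality at most $C\vartheta m^2\log(CL/(\varepsilon\vartheta))$.*

*Proof.* See Appendix 4. □

Below, (5) is applied to families of functions that are Lipschitz in their parameter by (E1). Their means are Lipschitz by Lemma 1. A union bound over a net therefore controls the whole family.

Finally, define the unitarily invariant norm
$$\|X\|_\sharp=\inf_{X=X_1+X_2}\Big(\frac{\|X_1\|_F}{\sqrt r}+\frac{\|X_2\|_{tr}}r\Big).$$
For tuples, put $[S]=\|mS/(Kr)\|_\sharp$. If $S\succeq0$, pinching in its eigenbasis and clipping show that
$$S=S'+S'',\qquad S',S''\succeq0,\qquad\|S'\|_2\le\sqrt\alpha\,[S],\qquad\|S''\|_1\le\frac rm[S].\tag6$$

**Lemma 5.** *Whp, every tuple $S\succeq0$ satisfies $[S]\le C\big(s_K(S)+\|Z(S)\|_\sharp\big)$.*

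*Proof.* See Appendix 5. □

### 4.2 The maximum weighted sum-rate

**Theorem 4.1.** *Under (A1)–(A2),*
$$F^*=m\log(1+\rho)+rV+o_P(r).$$

*Proof.* Fix a large $M$ and replace $\omega_k$ by $\min(\omega_k,M)$. This can only increase $F=\sum_kw_k(F_k-F_{k-1})$. It leaves $F$ unchanged when the users with original $\omega_k>M$ are silent.

For the new weights, we show that $(F-m\log(1+\rho))/r$ reaches $V^M-CM^{-1/2}-o_P(1)$ with those users silent, and never exceeds $V^M+o_P(1)$. Lemma 2 and $M\to\infty$ then finish the proof. Apart from the constant in $CM^{-1/2}$, constants may now depend on $M$.

**Step 1: expansion.** Let $S\in\mathcal D$ and $Z=Z(S)$. By (E2), $s_K=1+o(1)$. The lower $d\times d$ block of $R_K$ is $\rho(\bar sI+Z)$, where
$$d(\bar s-1)=-\sum_n(x_n-1)=o(m).$$
Let $\hat R$ keep this block and the first $N$ diagonal entries of $R_K$, with zeros elsewhere. Put $\bar\tau=\rho/(1+\rho\bar s)$ and $\varphi(t)=t-\log(1+t)$. Since $\operatorname{Tr}Z=0$, the quantity $\hat F=\log\det(I+C_0^{-1}\hat R)$ satisfies
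$$\hat F=m\log(1+\rho)+\sum_nu_n(x_n)-\operatorname{Tr}\varphi(\bar\tau Z)-e,\qquad0\le e\le Cm(\bar s-1)^2.\tag7$$
The derivative of $\log\det(C_0+\cdot)$ at $\hat R$ vanishes in the direction $R_K-\hat R$. As $C_0\succeq I$, Taylor's formula gives
$$0\le\hat F-F_K\le\tfrac12\|R_K-\hat R\|_F^2.\tag8$$

**Step 2: achievability.** Let $\mathcal S$ consist of the admissible tuples that satisfy (3) and $|s_K-1|\le\varepsilon$. Take $\delta=(r/m)^{1/4}$, and take $L,\Lambda$ large in terms of $M$. Define
$$\mathcal J=\{J\in\mathcal H:\|J\|_F\le\Lambda\sqrt r,\ \|J\|_{tr}\le\Lambda r/\delta\},\qquad h_1(Z)=\frac1r\max_{J\in\mathcal J}\operatorname{Tr}JZ,$$
$$v(J)=\min_{S\in\mathcal S}\Big\{h(Z(S))+f(S)+\frac1r\operatorname{Tr}JZ(S)\Big\}.$$
Condition on $B$. The function $\mathbb Ev(J)$ is concave and invariant under unitary conjugation. The unitary conjugates of a traceless $J$ average to zero, so $\mathbb Ev(J)\le\mathbb Ev(0)$.

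For fixed $\zeta>0$, every $J\in\mathcal J$ is within $\zeta\sqrt r$, in Frobenius norm, of a matrix of rank at most $\lceil\Lambda^2r/(\zeta\delta)^2\rceil=o(m)$. Hence $\mathcal J$ has an $O(\zeta\sqrt r)$-net with $e^{o(m^2)}$ points. The minimax theorem, (5) and Lemmas 2 and 3(b) give
$$\min_{\mathcal S}(h+h_1+f)=\max_{\mathcal J}v\le\Phi(\mathcal S)+o_P(1)\le-V^M+CM^{-1/2}+o_P(1).\tag9$$

Choose a minimizer as a measurable function of the $\tilde H_k$ and the matrices $b_{kn}^\dagger b_{kn}$. Scale it by a factor $1+O(\varepsilon)$ so that $\operatorname{Tr}R_K=P_t$. For $\varepsilon$ small in terms of $M$, the result $S$ lies in $\mathcal D$ and has $\|S\|_\infty\le2M$, and $h+h_1+f$ has changed by at most $M^{-1/2}$.

Let $Z_1$ be the spectral part of $Z=Z(S)$ with eigenvalues exceeding $\delta/2$ in modulus. By (E1), $\|Z\|_F^2=O(r)$ and $\|Z_1\|_{tr}=O(r/\delta)$. The choices $Y=\tau^2(Z-Z_1)^\circ$ and $J=C'Z_1^\circ$ give
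$$rh(Z)\ge\tfrac{\tau^2}2\|Z-Z_1\|_F^2,\qquad rh_1(Z)\ge C'\|Z_1\|_F^2,$$
where $C'$ can be made as large as needed through $\Lambda$. The eigenvalues of $\bar\tau Z$ are at least $-\tau-o(1)$. On this range $\varphi(t)\le Ct^2$, and $\varphi(t)\sim t^2/2$ at zero. Therefore
$$r^{-1}\operatorname{Tr}\varphi(\bar\tau Z)\le h(Z)+h_1(Z)+o(1).\tag{10}$$

By (E3), $\sum_nx_n=O(r)$, so $e=O(r^2/m)$ in (7). To bound (8), multiply every row $b_{kn}$ by an independent uniform phase. This changes neither the channel law nor $S$. Averaging over the phases bounds the mean of $\|R_K-\hat R\|_F^2$ by
$$\frac{2\rho^2}{(Kr)^2}\sum_k\|B_kS_kH_k^\dagger\|_F^2=O\Big(\frac{Nm}{Kr}\Big)=o(r).$$
Finally, $F_k$ is at least the log-determinant of the lower block of $I+R_k$. Applying (E1) to $(S_1,\dots,S_k,0,\dots,0)$ gives $F_k\ge m\log(1+\rho s_k)-o(m)$, uniformly in $k$.

Insert these bounds and (7)–(10) into $F=w_KF_K+\sum_{k<K}\eta_kF_k$, and recall that $1-w_K\le Mr/m$. This proves the lower bound.

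**Step 3: structure of an optimum.** $F$ increases in each $Q_k$. By (A2) and (E2), some optimum $S$ therefore lies in $\mathcal D$. Using (7), (8) and $F_k\le m\log(1+\operatorname{Tr}R_k/m)$,
$$\frac{F^*-m\log(1+\rho)}r\le\frac{w_K}r\Big(\sum_nu_n-\operatorname{Tr}\varphi(\bar\tau Z)\Big)+\sum_{k<K}(\omega_{k+1}-\omega_k)\log\frac{1+\rho s_k}{1+\rho}+o(1).$$
The left side is at least $-C$ by Step 2, and the last sum is at most $o(1)$. Hence $\sum_n|u_n|+\operatorname{Tr}\varphi(\bar\tau Z)\le Cr$, and $w_K$ may be replaced by 1.

Splitting the eigenvalues of $Z$ at modulus 1 gives $\|Z\|_\sharp\le C$. Lemma 5 and (6) now yield a constant $C_1\ge A$ with
$$S=S'+S'',\qquad S',S''\succeq0,\qquad\|S'\|_2\le C_1,\qquad\|S''\|_1\le C_1r/m.\tag{11}$$

Redefine $h$ with $L$ a large multiple of $C_1$ and $\delta=3L\sqrt{r/m}$. The convex conjugate of $\varphi$ is $-y-\log(1-y)\sim y^2/2$, so $\operatorname{Tr}\varphi(\bar\tau Z)\ge rh(Z)-o(r)$. By (E2), $\|Z(S'')\|_{tr}=O(r)$ and $\sum_nx_n(S'')=o(r)$. Removing $S''$ thus changes $h$ and $f$ by $o(1)$, and
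$$\frac{F^*-m\log(1+\rho)}r\le-h(Z(S'))-f(S')+o(1).\tag{12}$$

**Step 4: large eigenvalues of $S'$ do not help.** Fix a small $\varepsilon>0$. Take $t_0$ large in terms of $\varepsilon$, and put $t_{i+1}=t_i^2$. For some $i<\lceil\varepsilon^{-2}\rceil$, the spectral part of $S'$ in $(t_i,t_{i+1}]$ has 2-norm at most $C_1\varepsilon$.

The part $E$ above $t_{i+1}$ has rank at most $\vartheta_iKr$, where $\vartheta_i=C_1^2/t_i^4$. Hence $\|E\|_{4/3}\le C_1\vartheta_i^{1/4}\le\varepsilon$. The part in $[0,t_i]$ belongs to
$$\mathcal S_i=\{X\text{ admissible}:\ \|X\|_\infty\le t_i,\ \|X\|_2\le C_1,\ |s_K(X)-1|\le C\varepsilon\}.$$
By (E1) and (4),
$$h(Z(S'))+f(S')\ge v_i(E)-C\varepsilon,\qquad v_i(E)=\min_{X\in\mathcal S_i}\{h(Z(X+E))+f(X)\}.$$

Now let $E$ be any deterministic tuple with this rank bound and $\|E\|_2\le C_1$. Let $\Pi_k$ project onto $\ker E_k$. For $X\in\mathcal S_i$,
$$\|X-\Pi X\Pi\|_2\le t_i\sqrt{2\vartheta_i}\le\varepsilon.$$
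The matrix $Z(E)$ is centered and depends only on the $\tilde H_k(I-\Pi_k)$. It is therefore independent of the random convex function
$$W\mapsto\min_{X\in\mathcal S_i}\{h(Z(\Pi X\Pi)+W)+f(X)\}.$$
Jensen's inequality and Lemma 1 give $\mathbb E[v_i(E)\mid B]\ge\Phi(\mathcal S_i)-C\varepsilon$.

The constant $L$ does not depend on $t_0$. For large $t_0$, Lemma 4 therefore gives $v_i(E)\ge\Phi(\mathcal S_i)-C\varepsilon$ whp, simultaneously for all such $E$ and the finitely many $i$. By Lemma 3(a), the right side of (12) is at most $V^M+C\varepsilon+o_P(1)$. Let $\varepsilon\to0$. □

### 4.3 Convergence proof of the algorithm

**Theorem 4.2.** *Assume (A1)–(A2) and $\omega_K\le A$. Whp, Algorithm DWF satisfies $F^*-F(S^{(n)})\le Cr/n^2$ for all $n\ge1$.*

*Proof.* Along a direction $\Delta$ parallel to $\mathcal D$, the second derivative of $-F$ is at most $\sum_k\eta_k\|R_k(\Delta)\|_F^2$. By (E1) and (E2), each squared norm is at most $Cm\|\Delta\|_2^2$. For $k=K$ the trace vanishes, and the bound improves to $Cr\|\Delta\|_2^2$. Since $\sum_{k<K}\eta_k\le Ar/m$, the function $F$ is $L_0r$-smooth on $\mathcal D$.

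Let $S\in\mathcal D$ be optimal, and put $e_n=F^*-F(S^{(n)})$. Smoothness, concavity and the projection inequality give
$$e_{n+1}\le(1-\theta)e_n+\tfrac12\theta^2L_0r\big(\|S-X^{(n)}\|_2^2-\|S-X^{(n+1)}\|_2^2\big).$$
Dividing by $\theta^2$ and summing yields $e_n\le2L_0r\|S-X^{(0)}\|_2^2/(n+1)^2$. It remains to bound $\|S\|_2$.

Let $\lambda^*$ be the multiplier of the received-power constraint in (1). With $P_t$ increased by the factor $1+1/(2A)$, the assumptions hold with $2A+1$ in place of $A$. By Theorem 4.1 this increase raises $F^*$ by at least $cm$, so $\lambda^*\ge c$. Complementary slackness gives
$$\lambda^*Q_k^{1/2}H_k^\dagger H_kQ_k^{1/2}\preceq\sum_{i\ge k}\eta_iQ_k^{1/2}H_k^\dagger(C_0+R_i)^{-1}H_kQ_k^{1/2}\preceq I.$$
Hence $\|S\|_\infty\le Cm/r$. In (11), $\|S''\|_2^2\le\|S\|_\infty\|S''\|_1\le C$, so $\|S\|_2\le C$. □

## 5 Thresholds, numerical values and complexity analysis

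The cooperative bound is
$$F_{\rm co}=\max\{\log\det(I+C_0^{-1}R):R\succeq0,\ \operatorname{Tr}R\le P_t\}.$$

**Corollary 5.1.** *Assume (A1), equal weights and no peak limits.*

*(a) If $N=0$, then*
$$F_{\rm co}-F^*=\tfrac12r\tau^2\kappa^2+o_P(r).$$
*Here $\kappa=0$ for $\alpha\ge2$. Otherwise $\kappa>0$ solves $\frac\alpha r\,\mathbb E\operatorname{Tr}(G_1+\kappa I)_+^2=1$. The loss is $o_P(r)$ if and only if $\liminf Kr^2/m^2\ge2$.*

*(b) Let $r$, $N$ and the $\gamma_n$ be fixed, and let $\alpha\to\alpha_0$. Put $a_n=(1-\gamma_n/\rho)_+$ and $\Gamma_n=b_{1n}^\dagger b_{1n}-a_nI$. The loss tends to zero in probability if and only if $\alpha_0\psi\ge1$, where*
$$\psi=\inf_{t\in\mathbb R^N}\frac1r\,\mathbb E\operatorname{Tr}\Big(G_1+\sum_nt_n\Gamma_n\Big)_+^2.$$
*If every $\gamma_n\ge\rho$, this condition is $\lim K(r-N)_+^2/m^2\ge2$.*

*Proof.* The unique maximizer of $u_n$ on $[0,\infty)$ is $a_n$. Pinching and the expansion (7) give $F_{\rm co}=m\log(1+\rho)+\sum_nu_n(a_n)+o(r)$.

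For (a) with $\alpha<2$, every policy satisfies
$$\mathbb E\langle G,S\rangle+\kappa\le\|(G+\kappa I)_+\|_{L^2}\|S\|_{L^2}=\|S\|_{L^2}/\sqrt\alpha.$$
Thus $\nu\ge\kappa$, with equality for $S\propto(G+\kappa I)_+$. For $\alpha\ge2$, the policy $S\propto G_+$ has $\nu=0$. The last assertion of (a) follows from
$$\tfrac12+\tfrac12\kappa^2\le\|(G+\kappa I)_+\|_{L^2}^2\le(2^{-1/2}+\kappa)^2.$$

For (b), concavity lets all users follow one rule. By Proposition 3.1, $V$ is attained and is continuous in $\alpha$. The limiting loss is therefore zero exactly when the closed cone
$$\{S\succeq0:\ \mathbb E\operatorname{Tr}\Gamma_nS=0\text{ for all }n\}$$
contains a nonzero rule with $\nu=0$. This means that the projection of $G_1$ onto the cone has squared norm at least $1/\alpha_0$. That squared norm equals the squared distance from $G_1$ to the polar cone, which is $\psi$.

If all $a_n=0$, the cone consists of the rules supported on $\ker B_1$. Then $\psi=(r-N)_+^2/(2r^2)$. □

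Table 1 evaluates the formula in (a); it does not report simulations. The last row uses the semicircle law.

**Table 1. Normalized loss $\kappa^2$**

| $\alpha$ | 0.5 | 1 | 1.5 | $\ge2$ |
|---|---|---|---|---|
| $r=1$ | 1.07 | 0.22 | 0.035 | 0 |
| $r\to\infty$ | 1.04 | 0.21 | 0.031 | 0 |

The condition $r=o(m)$ cannot simply be dropped. One user with $r=m$ attains $F_{\rm co}$, although $\alpha=1$.

In Algorithm DWF, rank-$r$ updates of the inverses give all gradients in $O(Km^2r)$ operations. Each trial value of $\lambda$ costs one $r\times r$ eigendecomposition per user. Under the assumptions of Theorem 4.2, $O(\varepsilon^{-1/2})$ iterations give an error of $\varepsilon r$ nats. This count does not depend on $K$, $m$, $r$ or $N$.

## 6 Conclusion

Under (A1)–(A2), the maximum weighted sum-rate of the Rayleigh CR MIMO-MAC is given to within $o(r)$ nats by a decoupled problem, for every $r=o(m)$. With equal weights, no peak limits and white noise, about $2m^2/r^2$ users are necessary and sufficient to reach the cooperative bound to that accuracy. When all weights are within $O(r/m)$ of the largest, parallel water-filling converges at a rate independent of the system size. We do not claim that the loss is exactly zero above the threshold, and the case of $r$ proportional to $m$ is not settled here.

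## Appendix 1

**Proof of Lemma 1.** Let $X_k,X_k'$ be independent copies of $\tilde H_k$, and put $T'(S)=\sum_kX_kS_kX_k'^\dagger$. Subtract an independent copy of $T$, and write the two channel families as $(X_k\pm X_k')/\sqrt2$. The difference is $\sum_k(X_kS_kX_k'^\dagger+X_k'S_kX_k^\dagger)$. By Jensen's inequality, $\mathbb E\|T\|^{2p}\le4^p\,\mathbb E\|T'\|^{2p}$.

We have $T'T'^*=\sum_kX_kX_k^\dagger\otimes\overline{X_k'X_k'^\dagger}$. Let $\chi$ be a $p$-cycle, and let $\#$ count cycles. Wick's formula gives
$$\mathbb E\operatorname{Tr}(T'T'^*)^p=\sum_{\sigma,\sigma'}K^{o(\sigma,\sigma')}\,r^{\#\sigma+\#\sigma'}\,d^{\#(\sigma^{-1}\chi)+\#(\sigma'^{-1}\chi)}.$$
Here $\sigma,\sigma'$ are permutations of $p$ points, and $o(\sigma,\sigma')$ counts their joint orbits.

Since $o(\sigma,\sigma')\le(\#\sigma+\#\sigma')/2$, the sum is at most $(\mathbb E\operatorname{Tr}(WW^\dagger)^p)^2$, where $W$ is a $d\times\lceil r\sqrt K\rceil$ standard complex Gaussian matrix. Both dimensions are $O(m)$. For $p=m$, the Gaussian norm bound makes this at most $(Cm)^{2m}$. □

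## Appendix 2

**Proof of Lemma 2.** Take a maximizer $S$ for $V^M$. By Proposition 3.1, $\|S\|_{L^2}\le C$ and $V^M\ge-C$.

If the users with $\omega_k>M$ carry expected power $q$, the weight term of $U$ is at most $-M\tau q$. Hence $q\le C/M$. The eigenvalues above $M$ also carry power at most $C/M$. Delete both parts and multiply the rest by $1-1/M$, obtaining $S'$.

This does not increase the $L^2$ norm, and
$$\|S-S'\|_{L^{4/3}}\le\|S-S'\|_{L^1}^{1/2}\|S\|_{L^2}^{1/2}\le CM^{-1/2}.$$
By Hölder's inequality, $\mathbb E\langle G,S\rangle$ and $r^{-1}\sum_nu_n(\mathbb Ex_n)$ change by $O(M^{-1/2})$.

By (A2), some $t\le C/M$ makes $(1-t)S'+tS^0$ a policy. It satisfies (3), and the mixing changes $\nu$ and the $u_n$ term by $O(1/M)$.

It remains to check the weight terms. If $\omega_{k+1}>A$, the tail power $1-\mathbb Es_k$ has not increased, so the $k$th term has not decreased. The other terms have total coefficient at most $A$, and each $\mathbb Es_k$ has changed by $O(1/M)$. Finally, $\mathbb Es_k=1$ whenever $\omega_{k+1}>M$, so the value is the same for both sets of weights. □

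## Appendix 3

**Proof of Lemma 3.** In the first two steps, condition on $B$ satisfying (E3). Constants may depend on $L$, $M$ and the bound on $\|S\|_\infty$, except for $C_M$ in the last step.

*Gaussian replacement.* Put $\xi_{SY}=r^{-1}\operatorname{Tr}YZ(S)$. This is a centered quadratic form in the Gaussian entries of $\tilde H$. Gaussian integration by parts gives $\mathbb E\,\xi_i\phi(\xi)=\sum_j\mathbb E\,\Xi_{ij}\partial_j\phi(\xi)$, where
$$\Xi_{SY,S'Y'}=\frac1{(Kr^2)^2}\operatorname{Re}\sum_k\operatorname{Tr}\big(YY'\tilde H_kS_k'S_k\tilde H_k^\dagger\big).$$
The mean of $\Xi$ is the covariance of $\xi$. Uniformly over the index sets,
$$|\Xi-\mathbb E\Xi|\le\frac{\|YY'\|_F\|T(S'S)\|_F}{(Kr^2)^2}\le\frac{C\delta\sqrt r\,\|T\|\sqrt{Kr}}{(Kr^2)^2}\le\frac{C\delta\|T\|}{m^3}.\tag{13}$$

Let $\xi'$ be an independent Gaussian process with the same covariance. It is the bilinear form of a standard Gaussian matrix, divided by $Kr^2$.

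Replace the index sets by nets at scales $\zeta$ and $\zeta\sqrt r$, each with at most $e^{C_\zeta m^2}$ points. By Lemma 1, (4) and the Gaussian norm bound, this changes either expected min–max value by $O(\zeta)$. With $a_{SY}=f(S)-\|Y\|_F^2/(2\tau^2r)$, put
$$\phi(\xi)=-\frac1\beta\log\sum_S\Big(\sum_Ye^{\beta(\xi_{SY}+a_{SY})}\Big)^{-1}.$$
This is within $C_\zeta m^2/\beta$ of the min–max value, and $\sum_{i,j}|\partial_{ij}\phi|\le4\beta$.

Along $\sqrt t\,\xi+\sqrt{1-t}\,\xi'$, the derivative of $\mathbb E\phi$ is $\frac12\sum_{i,j}\mathbb E\,\partial_{ij}\phi\,(\Xi_{ij}-\mathbb E\Xi_{ij})$. By (13) and Lemma 1, it is $O(\beta\delta/m^2)$. Take $\beta=m^2/\sqrt\delta$, and let first $m\to\infty$ and then $\zeta\to0$. Replacing $\xi$ by $\xi'$ thus changes $\Phi(\mathcal S)$ by $o(1)$.

*The Gaussian problem.* Gordon's inequality [19] states that, for independent standard Gaussian $\Theta,g_0,g,w$, compact index sets and continuous $a$,
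$$\mathbb E\min_s\max_y\{y^T\Theta s+g_0|y||s|+a\}\ge\mathbb E\min_s\max_y\{|s|w^Ty-|y|g^Ts+a\}.$$
In our normalization the $g_0$ term is $O(|g_0|/m)$. Without it, the problem on the left is convex–concave. Exchanging its minimum and maximum and applying the inequality to the negated problem gives the reverse bound up to $o(1)$, as in [20].

Here $w$ is a standard Gaussian $W\in\mathcal H$. Whp $\|W\|_F=(1+o(1))m$ and $\|W\|_{op}\le3\|W\|_F/\sqrt m$. The best $Y$ of norm $t\sqrt r$, for $0\le t\le L$, is then a multiple of $W$. It contributes
$$t\Big(\frac{\|S\|_2}{\sqrt\alpha}-\langle G,S\rangle\Big)-\frac{t^2}{2\tau^2}+o(1).$$
Since $\|G\|_2\le2$ whp, the bound $t\le L$ is inactive. All these quantities have bounded second moments, so
$$\Phi(\mathcal S)=\mathbb E[\mathcal A\mid B]+o(1),\qquad\mathcal A=\min_{S\in\mathcal S}\Big\{f(S)+\frac{\tau^2}2\Big(\frac{\|S\|_2}{\sqrt\alpha}-\langle G,S\rangle\Big)_+^2\Big\}.$$

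*Decoupling.* Resampling one pair $(G_k,B_k)$ changes $\mathcal A$ by $O(1/K)$ in $L^2$. The Efron–Stein inequality gives $\operatorname{Var}\mathcal A=O(1/K)$. Hence both $\mathcal A$ and $\Phi(\mathcal S)$ equal $\mathbb E\mathcal A+o_P(1)$.

For a bounded policy, each of $x_n$, $s_k$, $\|S\|_2^2$ and $\langle G,S\rangle$ has variance $O(1/K)$. Inserting the policy into $\mathcal A$ proves (b).

For (a), let $S^*$ attain $\mathcal A$, and put $\bar S_k=\mathbb E[S_k^*\mid G_k,B_k]$. This preserves admissibility and the means of $x$, $s$ and $\langle G,S\rangle$. Also
$$\|\bar S\|_{L^2}^2=\mathbb E\langle\bar S,S^*\rangle\le\|\bar S\|_{L^2}\,\mathbb E\|S^*\|_2+o(1),$$
because $\|\bar S\|_2$ concentrates. Jensen's inequality gives $-\mathbb E\mathcal A\le\operatorname{val}(\bar S)+o(1)$.

Since $|\mathbb Es_K(\bar S)-1|\le\varepsilon$, mixing $\bar S$ with a fraction $O(\varepsilon)$ of $0$ or $S^0$ produces a policy. By concavity, $\operatorname{val}(\bar S)\le V+C_M\varepsilon$. □

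## Appendix 4

**Proof of Lemma 4.** Let $\mathcal C$ be the convex set on which every $\|\tilde H_k\|_{op}\le2\sqrt m$ and $\|[\tilde H_1\cdots\tilde H_K]\|_{op}\le2\sqrt{Kr}$. Its complement has probability at most $e^{-cm}$ for large $m$.

The gradient of $r^{-1}\operatorname{Tr}YZ(S)$ with respect to $\tilde H_k$ is $2Y\tilde H_kS_k/(Kr^2)$. On $\mathcal C$, under either hypothesis, the full gradient has norm at most $12L^2/\sqrt{Kr^2}$. Thus $g$ is $CL^2/m$-Lipschitz on $\mathcal C$. Composing $g$ with the projection onto $\mathcal C$ gives a globally Lipschitz function and changes the mean by $o(1)$. Gaussian concentration proves (5).

For the net, put $n=\lfloor\vartheta Kr\rfloor$. There are $\binom{K+n}n\le e^{Cn\log(C/\vartheta)}$ patterns of block ranks $n_k$. For each pattern, cover the $r\times n_k$ eigenvector matrices in operator norm, and the list of all eigenvalues in Euclidean norm. This takes at most $(CL/\varepsilon)^{2rn+n}$ points. Finally, $rn\le A\vartheta m^2$. □

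## Appendix 5

**Proof of Lemma 5.** We show that, for a small constant $\vartheta$, whp
$$\|Z(E)\|_\sharp\ge c\quad\text{for all }E\succeq0\text{ with }[E]=1\text{ and rank at most }\vartheta Kr.\tag{14}$$
This suffices. After the largest $\lfloor\vartheta Kr\rfloor$ eigenvalues of $S$ are removed, the others are at most $s_K/\vartheta$, and (E1) controls their contribution.

Write $E=E^a+E^b$, where $E^a$ contains the $\lfloor d/2\rfloor$ largest eigenvalues. Let $\zeta$ be a small constant.

*Case 1: $\|E^b\|_2\le\zeta$.* Put $X=[\tilde H_k(E_k^a)^{1/2}]_k/\sqrt{Kr}$ and $R=XX^\dagger$. By (E2), the diagonal blocks of $X^\dagger X$ dominate $mE_k^a/(2Kr)$. Pinching gives $\|R\|_\sharp\ge[E^a]/2$.

Write $R^\circ=R-tI$, and let $\Pi$ project onto the range of $R$. Compression gives $\|R-t\Pi\|_\sharp\le\|R^\circ\|_\sharp$. Since $\operatorname{rank}R\le d/2$, also $\|t\Pi\|_\sharp\le\|t(I-\Pi)\|_\sharp\le\|R^\circ\|_\sharp$. Hence $\|Z(E^a)\|_\sharp\ge[E^a]/4$. With (E1),
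$$\|Z(E)\|_\sharp\ge\tfrac14-C\zeta\ge\tfrac18.$$

*Case 2: $\|E^b\|_2>\zeta$.* Define the seminorm
$$g(E)=\|Z(E)\|_{tr}/\sqrt{rm}\le\|Z(E)\|_\sharp.$$
For deterministic $E$, we can write $Z(E^b)=\sum_iq_i(y_iy_i^\dagger)^\circ$ with independent standard complex Gaussian vectors $y_i$. Put $v=\sum_iq_i^2\ge\zeta^2/(Kr)$.

Since $[E]=1$, the $j$ largest eigenvalues of $mE/(Kr)$ sum to at most $\sqrt{jr}+r$. Taking $j=\lfloor d/2\rfloor$ gives $q_i^2\le Cr/m^3\le Cv/(m\zeta^2)$. Expanding the moments,
$$\mathbb E\|Z(E^b)\|_F^2=(d^2-1)v,\qquad\mathbb E\operatorname{Tr}Z(E^b)^4\le C\Big(m^3v^2+m^4\sum_iq_i^4\Big)\le\frac{Cm^3v^2}{\zeta^2}.$$
Hölder's inequality gives $\mathbb E\|Z\|_{tr}\ge(\mathbb E\|Z\|_F^2)^{3/2}/(\mathbb E\operatorname{Tr}Z^4)^{1/2}$, so $\mathbb Eg(E^b)\ge c\zeta^2$. The matrix $Z(E^a)$ is centered and independent of $Z(E^b)$. Hence $\mathbb Eg(E)\ge c\zeta^2$.

Split $E=E'+E''$ by (6). Both $g(E'')$ and its mean are $O(\sqrt{r/m})$, uniformly. The tuple $E'$ has bounded 2-norm and rank at most $\vartheta Kr$. Also, $g$ is a maximum over traceless $Y$ with $\|Y\|_{op}\le2\sqrt{r/m}$. For small $\vartheta$, Lemma 4 gives $|g(E')-\mathbb Eg(E')|\le c\zeta^2/2$ whp, for all such $E'$ at once. This proves (14). □
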